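# Effective Dimension in Wide-Sense Semirecursive Identification of a Nonlinear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**—One value of a nonlinear autoregression of order $m$ is regressed on finitely many other values, called inputs. The drift and volatility are bounded and $\nu$-smooth, the volatility is bounded away from zero, and the noise has a smooth positive light-tailed density. Suppose that no input is screened off by the Markov property, and let $d\ge1$ be the largest number of inputs that are arguments of one step of the autoregression, up to the last time involved. At points with distinct coordinates, over sufficiently large Hölder balls, the minimax exponent of the mean-square error is $2\nu/(2\nu+d)$. Semirecursive estimators attain it, as well as the corresponding exponent for response functions when $\nu>1$. For a one-step forecast from two inputs at distance $s$, with $m\ge2$, we find the exact order of the risk. It contains a logarithmic factor if and only if $m\le s<2m-4\nu-3$.

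## 1. INTRODUCTION

Let $(X_t)_{t\in\mathbb Z}$ be a stationary sequence obeying

$$X_t=\Psi(U_{t-1})+\Phi(U_{t-1})\xi_t,\qquad U_{t-1}=(X_{t-1},\dots,X_{t-m}),\tag{1}$$

where $\xi_t$ is independent of the past and has a density $q$ with zero mean and unit variance. For $\nu>0$, let $\|\cdot\|_\nu$ be the Hölder norm. It is the sum of the uniform norms of the derivatives of orders $0,\dots,\lceil\nu\rceil-1$ and of the Hölder constants, with exponent $\nu-\lceil\nu\rceil+1$, of the highest of them. Put $N=\lfloor3\nu\rfloor+2$.

**Definition 1.** Model (1) *belongs to the class* $\mathcal M=\mathcal M(m,\nu,L)$ if $\|\Psi\|_\nu\le L$, $\|\Phi\|_\nu\le L$, $\Phi\ge1/L$, and

$$q(y)\ge e^{-L(1+y^2)},\qquad |q^{(b)}(y)|\le Le^{-|y|/L},\quad 0\le b\le 2N.$$

The numbers $m,\nu,L$ are known, and the functions $\Psi,\Phi,q$ are not.

In wide-sense identification, the choice of input variables is left to the statistician. Take $X_0$ as the output and $X_T=(X_i)_{i\in T}$ as the input, where $T\subset\mathbb Z\setminus\{0\}$ has $k\ge1$ elements. This covers forecasts from seasonal or incomplete lags, interpolation, and reconstruction of the past. Let $t_*$ and $t^*$ be the least and greatest elements of $T\cup\{0\}$. We observe $X_t$ for $t_*<t\le n+t^*$. Throughout, we exclude the case $T=\{t^*\}$ of a single input later than the output.

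Let $f(x,y)$ be the density of $(X_T,X_0)$. The quantities to be estimated at a fixed $x\in\mathbb R^T$ are functions $H(A)$ of a vector $A$ of functionals

$$a(x)=\int g(y)f(x,y)\,dy\tag{2}$$

and of their first derivatives. Each $g$ is known and has at most polynomial growth. For $g\equiv1$ we get the input density $p(x)$. Examples of $H(A)$ are the regression function $r(x)=\mathbf E(X_0\,|\,X_T=x)$, the conditional variance, and the response functions $\partial r/\partial x_i$.

Kitaeva and Koshkin [1] estimate (2) by recursive statistics of the Wolverton–Wagner type [2] with a product kernel, and substitute the results into $H$. Under strong mixing, their mean-square error (MSE) for a $\nu$-smooth functional of $k$ inputs has order $n^{-2\nu/(2\nu+k)}$. Nonrecursive kernel estimators depend on $k$ in the same way [3, 4]. The example in [1] is model (1) with the last $m$ values as inputs. We ask what accuracy is possible in this model for other inputs.

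There are two obvious candidates for the dimension of the problem. Direct smoothing gives $k$, and estimating the model itself gives $m$. The answer turns out to be a third number, which can equal one when both $k$ and $m$ are large.

Several related gains are known. Multistage smoothing improves the constants in multistep prediction [5]. Averaging a kernel estimator over some of its arguments lowers the dimension, given enough smoothness [6, 7]. The marginal density of an autoregression with parametric drift and volatility can often be estimated at the parametric rate [8]. Closest to our problem are [9, 10], where a density that factors into functions of few variables is estimated in $L_1$ at the rate of its largest factor. The density of $X_T$, however, generally does not factor once the intermediate values are integrated out. If they are retained, each factor has $m+1$ variables.

Our starting point is that the factors leave a trace after integration, in the form of mixed smoothness of $a(x)$. We exploit it by kernels of sparse-grid type. Such constructions go back to [11], and their statistical use under assumed mixed smoothness can be found in [12]. Mixed smoothness that results from interactions of few variables also appears, for the Schrödinger equation, in [13]. The second-order estimator and the random-sign priors of Section 4 adapt ideas developed for quadratic and bilinear functionals [14–16].

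Sections 2 and 3 give semirecursive estimators that attain the minimax exponent, with no relation required between $\nu$ and $m$. The lower bound assumes that screened inputs have been removed, that $x$ has distinct coordinates, and that $L$ is large enough. Section 4 determines the logarithmic factor for one-step forecasts from two inputs. In [14–16] low smoothness changes the exponent of the risk. Here it leaves the exponent unchanged and produces a logarithm, at a threshold that we find exactly.

## 2. RECURSIVE ESTIMATORS OF FUNCTIONALS AND OF THEIR DERIVATIVES

We write $\partial^\theta$, where $\theta\in\{0,1\}^T$ has at most one nonzero entry, for the identity or a first partial derivative. If $\theta\ne0$, we assume that $\nu>1$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the model in $\mathcal M$.

**Definition 2.** A nonempty set $G\subset T$ is *linked* if $G\subset[t-m,t-1]$ for some $t\le t^*$. The *effective dimension* $d$ is the largest size of a linked set. Put

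$$\alpha=\alpha_\theta=\min_{G\text{ linked}}\frac{\nu-\theta(G)}{2\nu+|G|},\qquad \theta(G)=\sum_{i\in G}\theta_i.\tag{3}$$

Sets attaining the minimum are *critical*, and $\kappa=\kappa_\theta$ is the largest number of pairwise disjoint critical sets.

Thus $\alpha_0=\nu/(2\nu+d)$. For the derivative in $x_i$,

$$\alpha=\min\Big\{\frac{\nu-1}{2\nu+d_i},\ \frac{\nu}{2\nu+d}\Big\},\tag{4}$$

where $d_i$ is the largest size of a linked set containing $i$. The first entry is omitted if $i=t^*$. Our rate will be

$$\varphi_n=\varphi_{n,\theta}=n^{-\alpha}\,[\ln(n+2)]^{(\kappa-1)(1-\alpha)}.$$

Fix an even infinitely differentiable kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,N-1$. Set $K_l(u)=2^lK(2^lu)$, $\psi_0=K_0$, and $\psi_l=K_l-K_{l-1}$ for $l\ge1$. For $j\in\mathbb Z_+^T$ let

$$|j|=\sum_i j_i,\qquad \boldsymbol\psi_j(u)=\prod_{i\in T}\psi_{j_i}(u_i),\qquad D_j=\mathbf E\big[g(X_0)\,(\partial^\theta\boldsymbol\psi_j)(x-X_T)\big].$$

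**Definition 3.** The *order* and the *level* of an index $j$ are

$$\sigma(j)=\nu\min_{\mathcal P}\sum_{G\in\mathcal P}\max_{i\in G}j_i+Nj_{t^*},\qquad \Lambda(j)=2\sigma(j)+|j|.$$

Here $\mathcal P$ runs over partitions of $T\setminus\{t^*\}$ into linked sets, and $j_{t^*}=0$ if $t^*\notin T$.

**Lemma 1** (mixed smoothness). *For every model in $\mathcal M$,*

$$|D_j|\le Cw_j,\qquad w_j=2^{\theta\cdot j-\sigma(j)}.$$

**Lemma 2** (summation over a level). *We have $w_j\le2^{-\alpha\Lambda(j)}$ and, for $M\ge0$,*

$$\sum_{M\le\Lambda(j)<M+1}w_j\le C2^{-\alpha M}(1+M)^{\kappa-1}.$$

Define $M_t$ by $2^{M_t}=t[\ln(t+2)]^{\kappa-1}$, and put $\boldsymbol K_t=\sum_{\Lambda(j)\le M_t}\partial^\theta\boldsymbol\psi_j$. We estimate $\partial^\theta a(x)$ by

$$a_n^{(\theta)}=\frac1n\sum_{t=1}^n g(X_t)\boldsymbol K_t(x-X_{t+T})
=a_{n-1}^{(\theta)}+\frac1n\Big[g(X_n)\boldsymbol K_n(x-X_{n+T})-a_{n-1}^{(\theta)}\Big].\tag{5}$$

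As in [1], this is a single running average. Its kernel at step $t$ is a sum of at most $(1+M_t)^k$ products. An ordinary product kernel would correspond to summing over a cube of indices.

**Theorem 1** (MSE of the recursive estimators). *For all $n\ge1$,*

$$\sup_{\mathcal M}\mathbf E\big(a_n^{(\theta)}-\partial^\theta a(x)\big)^2\le C\varphi_n^2.$$

**Proof.** The series $\sum_jD_j$ converges absolutely by Lemmas 1 and 2. Summing it over growing cubes shows that its sum is $\partial^\theta a(x)$, since this function is continuous by (9) below. Hence the bias of the $t$th summand in (5) is at most

$$C2^{-\alpha M_t}(1+M_t)^{\kappa-1}\le C\varphi_t.$$

The average of these bounds is at most $C\varphi_n$, because $\alpha<1/2$.

The functions $\psi_l$ and $2^{-l}\psi_l'$ have uniform norm at most $C2^l$ and $L_1$ norm at most $C$. In either family, the inner product of the members $l$ and $l'$ is therefore at most $C2^{(l+l')/2}2^{-|l-l'|/2}$ in absolute value. It follows that

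$$\int\boldsymbol K_t^2\le C\sum_{\Lambda(j)\le M_t}2^{|j|+2\theta\cdot j}
=C\sum_{\Lambda(j)\le M_t}2^{\Lambda(j)}w_j^2
\le C2^{(1-2\alpha)M_t}(1+M_t)^{\kappa-1}\le Ct\varphi_t^2.$$

By parts (b) and (c) of the Proposition in the Appendix, the variance of (5) is at most $Cn^{-2}\sum_{t\le n}t\varphi_t^2\le C\varphi_n^2$. △

All lemmas are proved in the Appendix.

## 3. MSE OF SUBSTITUTION ESTIMATORS AND THE MINIMAX EXPONENT

Let $A$ consist of finitely many functionals (2) and their derivatives $\partial^\theta$, and let $A_n$ consist of the corresponding estimators (5). The closure $\mathcal A$ of the set of values of $A$ over $\mathcal M$ is compact. Choose $C_0\ge\sup_{\mathcal A}|H|$. Let $\widehat H_n$ be $H(A_n)$ clipped to $[-C_0,C_0]$, and zero if $H(A_n)$ is undefined.

**Theorem 2** (MSE of the semirecursive estimator). *If $H$ is continuously differentiable near $\mathcal A$, then*

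$$\sup_{\mathcal M}\mathbf E\big(\widehat H_n-H(A)\big)^2\le C\varphi_{n,\theta}^2.$$

**Proof.** We have $|\widehat H_n-H(A)|\le C\|A_n-A\|$. For small $\|A_n-A\|$ this follows from smoothness, and otherwise from clipping. It remains to check that $\varphi_{n,0}\le C\varphi_{n,\theta}$. This is clear if $\alpha_\theta<\alpha_0$. If $\alpha_\theta=\alpha_0$, every set critical for $0$ is critical for $\theta$, so $\kappa_\theta\ge\kappa_0$. △

The density $p(x)$ is bounded away from zero over $\mathcal M$. Theorem 2 thus applies to the regression function, the conditional variance, and the response functions.

For a lower bound, inputs that have no influence must be discarded.

**Definition 4.** The set $T$ is *reduced* if no $m$ consecutive integers belonging to $T$ lie strictly between $0$ and another element of $T$.

By the Markov property, deleting the elements screened off in this way does not change the conditional law of the output.

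Let $\mathcal R_n(\partial^\theta r)=\inf\sup_{\mathcal M}\mathbf E(\widehat r-\partial^\theta r(x))^2$, where the infimum is over all estimators, recursive or not.

**Lemma 3** (lower bound for the exponent). *Let $T$ be reduced, let $x$ have distinct coordinates, and let $L\ge L_0(m,\nu,T,x)$. Then $\mathcal R_n(\partial^\theta r)\ge cn^{-2\alpha}$ for large $n$, even if the noise is known to be Gaussian.*

Together with Theorem 2, this gives the first main result.

**Theorem 3** (minimax exponent). *Under the conditions of Lemma 3, for large $n$,*

$$cn^{-2\alpha}\le\mathcal R_n(\partial^\theta r)\le Cn^{-2\alpha}(\ln n)^{2(\kappa-1)(1-\alpha)},\tag{6}$$

*and the semirecursive estimator satisfies the upper bound. If any two critical sets intersect, the risk has exact order $n^{-2\alpha}$.*

We give four illustrations, under the same conditions.

1. For $T=\{-m,\dots,-1\}$ we have $d=m$ and $\kappa=1$. The order found in [1] for these inputs is optimal.
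2. For $T=\{1,\dots,m\}$, $m\ge2$, we have $d=m-1$ and $\kappa=1$. Backward regression has risk of exact order $n^{-2\nu/(2\nu+m-1)}$, so it is easier than forward regression by one dimension.
3. For seasonal inputs $T=\{-s,-2s,\dots,-ks\}$ with $m,s\ge2$, we have $d=\min\{k,\lceil m/s\rceil\}$. If $s\ge m$, the exponent is that of a one-dimensional problem, for every $k$, $m$, and $\nu>0$.
4. By (4), the response function has the same exponent as the regression function exactly when $i=t^*$ or $\nu(d-d_i-2)\ge d$.

## 4. FORECASTING FROM TWO INPUTS

When $\kappa\ge2$, the bounds in (6) differ by a logarithmic factor. We now show that either bound can be the correct one. Consider

$$r(x)=\mathbf E(X_0\,|\,X_{-s-1}=x_1,\ X_{-1}=x_2),\qquad s\ge1,\quad m\ge2.\tag{7}$$

This input set is reduced. If $s<m$, then $d=2$ and $\kappa=1$. If $s\ge m$, then $d=1$ and $\kappa=2$.

In the latter case, compare the last step of (1) that has the earlier input as an argument with the first step that has the later one. These two steps have

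$$\ell=\max\{2m-1-s,\,0\}$$

arguments in common. This number decides the matter.

**Lemma 4** (small overlap). *If $s\ge m$ and $\ell\le4\nu+2$, then $\mathcal R_n(r)\le Cn^{-2\nu/(2\nu+1)}$.*

**Lemma 5** (large overlap). *If $s\ge m$, $\ell>4\nu+2$, $x_1\ne x_2$, and $L$ is sufficiently large, then for large $n$*

$$\mathcal R_n(r)\ge cn^{-\frac{2\nu}{2\nu+1}}(\ln n)^{\frac{2\nu+2}{2\nu+1}},$$

*even if it is known that $\Phi\equiv1$ and the noise is Gaussian.*

Theorem 3 and these two lemmas give the second main result.

**Theorem 4** (exact order of the risk). *Let $m\ge2$, $x_1\ne x_2$, and $L\ge L_0(m,\nu,s,x)$. For the function (7), as $n\to\infty$,*

$$\mathcal R_n(r)\asymp\begin{cases}
n^{-\frac{2\nu}{2\nu+2}}, & s<m,\\[2pt]
n^{-\frac{2\nu}{2\nu+1}}(\ln n)^{\frac{2\nu+2}{2\nu+1}}, & m\le s<2m-4\nu-3,\\[2pt]
n^{-\frac{2\nu}{2\nu+1}}, & s\ge\max\{m,\ 2m-4\nu-3\}.
\end{cases}\tag{8}$$

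For example, let $m=12$ and $\nu=2$. The risk has order $n^{-2/3}$ for $s\le11$, order $n^{-4/5}(\ln n)^{6/5}$ for $s=12$, and order $n^{-4/5}$ for $s\ge13$.

In the first two cases of (8), the semirecursive estimator has the optimal order. In the third, our optimal estimator matches different pieces of the trajectory and is not recursive. For other problems with $\kappa\ge2$, we do not determine the power of the logarithm within the range (6).

## APPENDIX

Let $\pi(y\,|\,u)=\Phi(u)^{-1}q\big((y-\Psi(u))/\Phi(u)\big)$ be the transition density. We first collect some standard facts.

**Proposition.** *The following hold uniformly over $\mathcal M$.*

(a) *For $b\le N+1$, we have $\|\partial_y^b\pi\|_\nu\le C$ on $\mathbb R^{m+1}$ and $\|\partial_y^b\pi(y\,|\,\cdot)\|_\nu\le Ce^{-c|y|}$. Also, $\pi(y\,|\,u)\ge e^{-C(1+y^2)}$.*

(b) *The values of the process at any distinct times have a joint density at most $\prod_t(Ce^{-c|z_t|})$.*

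(c) *The chain $U_t$ has a unique stationary law $\mu$. The law of $U_{t+\tau}$ given $U_t$ is within $Ce^{-c\tau}$ of $\mu$ in total variation. If $\eta_t$ is a function of $X_t,\dots,X_{t+l}$ with $l$ fixed, then $\operatorname{var}\sum_t\eta_t\le C\sum_t\mathbf E\eta_t^2$.*

(d) *For two models, $\|\mu_1-\mu_0\|_{\rm TV}\le C\iint|\pi_1-\pi_0|\,dy\,\mu_0(du)$.*

**Proof.** Part (a) follows from the chain rule, since $N+1+\lceil\nu\rceil\le2N$. Part (b) follows by successive conditioning. The lower bound in (a) gives Doeblin's condition in $m$ steps, and hence geometric uniform mixing. The variance bound then follows because a correlation is at most twice the square root of the uniform mixing coefficient [17, Section 20, Lemma 1]. Part (d) follows from (c) and the identity $\mu_1-\mu_0=\sum_{\tau\ge0}\mu_0(P_1-P_0)P_1^\tau$ for the transition operators. △

With $z_T=x$ and $u=(z_{t_*-1},\dots,z_{t_*-m})$, we have

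$$a(x)=\int\mu(du)\int g(z_0)\prod_{t=t_*}^{t^*}\pi(z_t\,|\,z_{t-1},\dots,z_{t-m})\prod_{t\in[t_*,t^*]\setminus T}dz_t.\tag{9}$$

For lower bounds we use the testing argument of [18, Section 2.7.4] in the following form. Suppose that under two priors the target lies, with probabilities tending to one, in two sets at distance $\Delta$. If the two laws of the sample are within $1/2$ in total variation, the minimax MSE is at least $c\Delta^2$ for large $n$.

**Proof of Lemma 1.** Convolve $\pi(y\,|\,\cdot)$ with $\prod_{i=1}^mK_l(u_i)$. Let $\pi_0$ be the result for $l=0$, and let $\pi_l$ be the difference of the results for $l$ and $l-1$. Then $\pi=\sum_l\pi_l$. By (a) and the moment conditions,

$$|\partial_y^b\partial_u^\beta\pi_l|\le C_\beta2^{l(|\beta|-\nu)}e^{-c|y|},\qquad b\le N.$$

Expanding each factor in (9) gives $a=\sum_{\boldsymbol l}a_{\boldsymbol l}$, where $\boldsymbol l=(l_t)_{t_*\le t\le t^*}$.

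For $i\in T\setminus\{t^*\}$ put $\lambda_i=\max\{l_t: i<t\le\min(i+m,t^*)\}$, and put $\lambda_{t^*}=0$. The Leibniz rule gives, for every $I\subset T$,

$$\Big|\Big(\prod_{i\in I}\partial_i^N\Big)a_{\boldsymbol l}\Big|\le C\prod_t2^{-\nu l_t}\prod_{i\in I}2^{N\lambda_i}.$$

For $l\ge1$, both $\psi_l$ and $2^{-l}\psi_l'$ are $N$th derivatives of compactly supported functions with $L_1$ norm at most $C2^{-Nl}$. Integrating by parts in the variables with $j_i>\lambda_i$, we get

$$2^{-\theta\cdot j}|D_j|\le C\sum_{\boldsymbol l}\prod_t2^{-\nu l_t}\prod_{i\in T}2^{-N(j_i-\lambda_i)_+}.$$

Assign each $i\ne t^*$ to a time $t$ at which $\lambda_i$ is attained. There are finitely many possible assignments, and each partitions $T\setminus\{t^*\}$ into linked sets. For a fixed assignment, replace $\lambda_i$ by the assigned $l_t$ and extend the sum to all $\boldsymbol l$. The sum then factors over $t$. Since $N>\nu$, a time carrying the set $G$ contributes at most

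$$\sum_{l\ge0}2^{-\nu l-N(\max_Gj_i-l)_+}\le C2^{-\nu\max_Gj_i}.$$

Other times contribute constants, and the input $t^*$, if present, contributes $2^{-Nj_{t^*}}$. △

**Proof of Lemma 2.** It suffices to consider the indices for which a given partition $\mathcal P$ attains the minimum in $\sigma(j)$. Put $b_G=\max_Gj_i$ and $o_i=b_G-j_i\ge0$ for $i\in G\in\mathcal P$. Then

$$\Lambda(j)=\sum_G(2\nu+|G|)b_G-\sum_io_i+(2N+1)j_{t^*},$$

$$-\log_2w_j-\alpha\Lambda(j)=\sum_G\big[\nu-\theta(G)-\alpha(2\nu+|G|)\big]b_G+\sum_i(\alpha+\theta_i)o_i+c_*j_{t^*}.$$

Here $c_*\ge N-1-\alpha(2N+1)>0$, because $\alpha\le\nu/(2\nu+1)$ and $N>3\nu+1$. The brackets are nonnegative and vanish only for critical sets. This proves the first assertion.

Now fix the $o_i$, the number $j_{t^*}$, and the $b_G$ of the noncritical sets. At most $\kappa$ variables remain. The condition $M\le\Lambda(j)<M+1$ leaves at most $C(1+M+\sum o_i)^{\kappa-1}$ choices for them. All the fixed variables carry geometrically decreasing weights, so summing over them proves the second assertion. △

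**Proof of Lemma 3.** The noise is standard Gaussian throughout. The main task is to show that a local perturbation does not cancel in the ratio defining $r$.

*Step 1: a linear model.* Let $X_t=\lambda(X_{t-1}+\dots+X_{t-m})+\xi_t$ with $\lambda>0$ small. Take a finite set $T'$ and $v\notin T'$. Join two elements of $\mathbb Z\setminus T'$ by an edge if they differ by at most $m$, and let $\mathcal C(v,T')$ be the component of $v$. Put

$$\gamma_t=\operatorname{cov}(X_v,X_t\,|\,X_{T'}),\qquad c_t=\operatorname{cov}(X_v,\xi_t\,|\,X_{T'})=\gamma_t-\lambda\sum_{l=1}^m\gamma_{t-l}.$$

The inverse covariance operator of the process has diagonal entries $1+m\lambda^2$. Its entries at distance $1\le l\le m$ are $-\lambda+(m-l)\lambda^2<0$, and the others vanish. The conditional covariance is the inverse of its restriction to $\mathbb Z\setminus T'$. The Neumann series shows that $\gamma_t=0$ outside $\mathcal C(v,T')$. Inside, $\gamma_t$ is positive and of exact order $\lambda^{\operatorname{dist}(v,t)}$, with distance taken in the graph.

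We claim that, for fixed $t$ and small $\lambda$,

$$c_t\ne0\quad\text{if }t\le\max(T'\cup\{v\})\text{ and }[t-m,t]\text{ meets }\mathcal C(v,T').\tag{10}$$

If $t\in T'$, then $c_t\le0$, strictly so under the hypothesis. If $t\notin T'$ and $t\le v$, every vertex to the left of $t$ is at least as far from $v$ as $t$ is. Hence $c_t>0$.

If $t\notin T'$ and $t>v$, the equation for the inverse operator reads $c_t=\lambda\sum_{l=1}^mc_{t+l}$. Moreover, $c_t=0$ for $t>\max(T'\cup\{v\})$. Backward induction first gives $c_t\le0$ for all $t>v$. It then gives strict inequality under the hypothesis of (10), which in this case passes from $t$ to $t+1$. This proves (10).

*Step 2: choice of a perturbation.* Put $\mathcal C=\mathcal C(0,T)$. Since $T$ is reduced, every input is within distance $m$ of $\mathcal C$. A critical set $G$ is maximal among linked sets, so $G=T\cap[t-m,t-1]$ for some $t\le t^*$.

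We may choose $t$ so that $[t-m,t]$ meets $\mathcal C$. Indeed, consecutive elements of $\mathcal C$ differ by at most $m$, and the interval cannot lie wholly to the right of $\mathcal C$. If it lies wholly to the left, replace $t$ by $\min\mathcal C$. The preceding $m$ times then contain $G$.

Choose a variable $S$ and a number $Q$ as follows. All covariances without a stated condition are taken given $X_T=x$, and $i$ is the differentiated input when $\theta\ne0$.

(i) If $\theta=0$ or $i\in G$, take $S=\xi_t$ and $Q=\operatorname{cov}(X_0,S)$. By (10), $Q\ne0$.

(ii) If $\theta\ne0$, $i\notin G$, and $t\le\max T$, take $S=\xi_t^2-1$ and

$$Q=\partial_i\operatorname{cov}(X_0,S)=2\operatorname{cov}(X_0,\xi_t)\,\partial_i\mathbf E(\xi_t\,|\,X_T=x).$$

The last derivative is a positive multiple of $\operatorname{cov}(X_i,\xi_t\,|\,X_{T\setminus\{i\}})$. Since $\mathcal C(i,T\setminus\{i\})\supset\mathcal C$, two applications of (10) give $Q\ne0$.

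(iii) If $\theta\ne0$, $i\notin G$, and $t>\max T$, reducedness gives a noninput $v\in[t-m,t-1]$, and $v\in\mathcal C$. Take $S=\xi_tX_v$ and

$$Q=\partial_i\operatorname{cov}(X_0,S)=\operatorname{cov}(X_0,\xi_t)\,\partial_i\mathbf E(X_v\,|\,X_T=x).$$

Here $Q\ne0$ by (10) and the positivity established in Step 1.

To obtain a bounded model, put $\vartheta(y)=R\tanh(y/R)$, $\Psi_0(u)=\lambda\sum_l\vartheta(u_l)$, and $\Phi_0=1$. In (iii), replace $X_v$ by $\vartheta(X_v)$. Since $m\lambda<1$, these models are uniformly contractive. As $R\to\infty$, their stationary laws converge to that of the linear model, with uniformly bounded moments. The inner integrals in (9), with or without the factor $S$ and the derivative $\partial_i$, converge locally uniformly in $u$ and have uniform polynomial growth. Hence $Q$, defined by its first expression in each case, is nonzero for some large $R$. Fix this $R$ and choose $L_0$ accordingly.

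*Step 3: two hypotheses.* Let $h=n^{-1/(2\nu+|G|)}$ and $\varepsilon=c_1h^\nu$. Take a smooth compactly supported function $\beta$ on $\mathbb R^G$. Near zero, let it equal the $i$th coordinate if $\theta(G)=1$, and $1$ otherwise. Put

$$\beta_h(u)=\beta\big(((u_{t-l}-x_l)/h)_{l\in G}\big).$$

Add $\varepsilon\beta_h$ to $\Psi_0$ in case (i), add $\varepsilon\beta_h$ to $\Phi_0$ in case (ii), and add $\varepsilon\beta_h(u)\vartheta(u_{t-v})$ to $\Psi_0$ in case (iii). For small $c_1$ the new model is in $\mathcal M$.

By (d), the stationary law changes by $O(\varepsilon h^{|G|})=o(\varepsilon)$. The total Kullback–Leibler divergence of the transitions is at most $Cn\varepsilon^2h^{|G|}=Cc_1^2$. The sample laws are thus within $1/2$ in total variation if $c_1$ is small.

In (9), the argument of $\beta$ at time $t$ is zero. At every other time it is outside the support of $\beta$ for small $h$, for almost every path, because the coordinates of $x$ are distinct. The perturbation is uniformly $O(\varepsilon)$, and its derivative $\partial^\theta$ at $x$ is uniformly $O(\varepsilon h^{-\theta(G)})$. The score of the perturbed factor at time $t$ is $S$. Dominated convergence in (9) and the quotient rule now show that $\partial^\theta r(x)$ changes by

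$$\varepsilon h^{-\theta(G)}(Q+o(1))=c_1n^{-\alpha}(Q+o(1)).$$

The testing argument completes the proof. △

In the last two proofs we shift time so that the inputs are $X_0,X_s$ and the output is $X_{s+1}$.

**Proof of Lemma 4.** Take three pieces of the sample whose lengths and separating gaps are of order $n$. By (c), their joint law is within $Ce^{-cn}$ of a product law. The final ratio will be clipped, so we may treat the pieces as independent. Define $J$ by $2^{(2\nu+1)J}=n$. As in Theorem 2, it suffices to estimate $a(x)=\sum_jD_j$ with root-mean-square error $O(2^{-\nu J})$.

*Step 1: reduction to one coefficient.* For $j=(j_1,j_2)$ put

$$h_l=2^{-j_l},\quad B=(h_1h_2)^\nu,\quad V=(nh_1h_2)^{-1/2},\quad \underline j=\min(j_1,j_2),\quad i=\min(\underline j,\ J-2\underline j).$$

Estimating $D_j$ by zero gives error at most $CB$, by Lemma 1. The sample mean has error at most $CV$. For $i\ge1$ we shall construct a third estimator with error at most

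$$C\exp(-ci^{1/3})(B+V).\tag{11}$$

This is enough. If $u=|j|-J$, then $B=2^{-\nu J-\nu u}$ and $V=2^{-\nu J+u/2}$. A weighted geometric mean of the bounds shows that the best available estimator has error at most

$$C2^{-\nu J}\,2^{-c|u|}\exp(-ci_+^{1/3}).$$

For fixed $|j|$, the exponentials sum to at most $C(1+|u|)$. Minkowski's inequality then gives the required total error. The zero estimator is chosen for all but finitely many $j$.

*Step 2: notation.* Let $R=i^{1/3}$, $\eta=2^{-\varepsilon i}$, and $\delta=\eta\max(h_1,h_2)$, with $\varepsilon>0$ to be fixed. The sign $\lesssim$ will hide a factor $Ce^{CR^2}$. The hypothesis $\ell\le4\nu+2$ gives

$$h_1,h_2\le2^{-i},\qquad n\ge n\max(h_1,h_2)^\ell\ge2^{(2\nu+1)(J-2\underline j)}\ge2^i.\tag{12}$$

Write $y=(y_1,\dots,y_s)$, and let $y'$ and $y''$ be its first and last $m$ coordinates. Let $f_l$ be the density of $l$ consecutive values. Define

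$$F(y')=\int\psi_{j_1}(x_1-v)f_{m+1}(v,y')\,dv,\qquad \Pi(y)=\frac{f_s(y)}{f_m(y')},\qquad \rho(y)=\frac{\Pi(y)}{f_m(y'')}.$$

Let $\gamma(y'')$ be the conditional mean of $g(X_{s+1})$ given the preceding $m$ values. The function $\Pi$ is a product of $s-m$ transition densities.

By (a), $\gamma$ is bounded in $\|\cdot\|_\nu$. So are $f_l$, $\Pi$, and their first $N+1$ derivatives in the last variable. Consequently,

$$|\partial_{y_m}^bF|\le Ch_1^\nu,\qquad \|\partial_{y_m}^bF\|_\nu\le C,\qquad b\le N+1.\tag{13}$$

On $\mathcal Q=[-R-2,R+2]^{s-1}\times[x_2-1,x_2+1]$ define

$$\|\phi\|_*=\max_{b\le N}\sup_{\mathcal Q}|\partial_{y_s}^b\phi|,\qquad \langle\phi\rangle=\int_{\mathcal Q}\phi(y)\gamma(y'')\psi_{j_2}(x_2-y_s)\,dy.$$

Integrating first in $y_s$ gives

$$|\langle\phi\rangle|\lesssim h_2^\nu\|\phi\|_*.\tag{14}$$

Take a smooth cutoff $0\le\chi(y_1,\dots,y_{s-1})\le1$ with derivatives bounded uniformly in $R$. Let it equal one on $[-R,R]^{s-1}$ and vanish outside $[-R-1,R+1]^{s-1}$. Then

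$$D_j=\mathbf E\big[(1-\chi)\psi_{j_1}(x_1-X_0)\psi_{j_2}(x_2-X_s)g(X_{s+1})\big]+\langle\chi F\Pi\rangle.$$

*Step 3: construction.* On the first piece, estimate $f_s$ and $f_m$ using products of $K$ with bandwidth $\eta$. For these densities and their first $N$ derivatives in the last variable, the mean squared uniform error is at most $C(\eta^{2\nu}+\eta^{-C}/n)$. The first term bounds the squared bias. The second follows from the Sobolev embedding and (c), integrated over space.

The denominators in $\rho$ are at least $e^{-CR^2}$ on $\mathcal Q$. Consider the event that the uniform errors are below half this number. On it, the substitution estimator of $\rho$ has $\|\cdot\|_*$ norm at most a known number of the form $Ce^{CR^2}$. Replace the estimator by zero whenever it is undefined or exceeds that number. Applying Chebyshev's inequality to the complementary event, we obtain $\widehat\rho$ with

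$$\|\widehat\rho\|_*\lesssim1,\qquad \mathbf E\|\widehat\rho-\rho\|_*^2\lesssim\eta^{2\nu}+\eta^{-C}/n.\tag{15}$$

On the second piece, let $\widehat F(y')$ be the sample mean of

$$\psi_{j_1}(x_1-X_0)\prod_{l=1}^m b_l^{-1}K\big((y_l-X_l)/b_l\big).$$

Here $b_l=\delta$ for the $\ell$ indices $s-m<l<m$, and $b_l=\eta$ otherwise. Put $\overline F=\mathbf E\widehat F$ and $W(y'')=\int\chi\widehat F\widehat\rho\,dy_1\cdots dy_{s-m}$, with no integration if $s=m$.

The estimator of $D_j$ is the sample mean, over the third piece, of

$$\psi_{j_2}(x_2-X_s)g(X_{s+1})\big[(1-\chi)\psi_{j_1}(x_1-X_0)+W(X_{s-m+1},\dots,X_s)\big].$$

*Step 4: the error.* By (b), (c), (12), and (13),

$$\mathbf E\widehat F(y')^2\le C\big(h_1^{2\nu}+h_1^{-1}\eta^{-m}2^{-i}\big).$$

The expected variance contributed by the third piece is therefore at most

$$C\big(e^{-cR}+e^{CR^2}\eta^{-m}2^{-i}\big)V^2.$$

Given the first two pieces, the mean of the estimator minus $D_j$ is

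$$\big\langle\chi(\widehat F-\overline F)\widehat\rho f_m(y'')\big\rangle+\big\langle\chi\overline F(\widehat\rho-\rho)f_m(y'')\big\rangle+\big\langle\chi(\overline F-F)\Pi\big\rangle.\tag{16}$$

Given $\widehat\rho$, the first term is a centered sample mean of $\psi_{j_1}(x_1-X_0)\Theta(X_1,\dots,X_m)$ for a certain function $\Theta$. Integrating first in $y_s$ shows that $|\Theta|\lesssim\eta^{-N-1}h_2^\nu$. Thus its second moment is $\lesssim\eta^{-C}2^{-i}V^2$.

By (13)–(15), the second moment of the second term is $\lesssim(\eta^{2\nu}+\eta^{-C}2^{-i})B^2$.

For the third term, write $\overline F=S_1S_2S_3F$. Here $S_2$ smooths the $\ell$ coordinates with bandwidth $\delta$, $S_3$ smooths $y_m$, and $S_1$ smooths the rest. Then

$$\overline F-F=S_1S_2(S_3-1)F+(S_1-1)S_2F+(S_2-1)F.$$

By (13) and (14), the first summand contributes $\lesssim\eta B$. In the second, move $S_1-1$ onto $\chi\Pi$, which is possible because $\gamma$ does not involve these coordinates. Its contribution is $\lesssim\eta^\nu B$.

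The last summand has two bounds. Applying (14) directly gives $\lesssim\delta^\nu h_2^\nu$. Moving $S_2-1$ onto $\chi\Pi\gamma$ gives $\lesssim\delta^\nu h_1^\nu$. The smaller of these is $\eta^\nu B$.

Altogether, the MSE is at most

$$C\Big[e^{-cR}+e^{CR^2}\big(\eta^{2\min(\nu,1)}+\eta^{-C}2^{-i}\big)\Big](B^2+V^2).$$

The power of $\eta^{-1}$ here does not depend on $\varepsilon$. A sufficiently small $\varepsilon$ gives (11). △

**Proof of Lemma 5.** Take $\Phi\equiv1$ and standard Gaussian noise.

*Step 1: two priors.* Choose an integer $J$ with $2^{(2\nu+1)J}\asymp n\ln n$. Since $\ell>4\nu+2$, we can fix $\vartheta$ with $(2\nu+1)/\ell<\vartheta<1/2$. Put $J_0=\lceil\vartheta J\rceil$ and $\delta=2^{-J_0}$. Then

$$n\delta^\ell\le Cn^{-c}.\tag{17}$$

Let $0\le\beta\le1$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $[-1,1]$. For $J_0\le j\le J-J_0$ and a small fixed $\varepsilon$, put

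$$A_j(v)=\varepsilon2^{-\nu j}\beta\big(2^j(v-x_1)\big),\qquad B_j(v)=\varepsilon2^{-\nu(J-j)}\beta\big(2^{J-j}(v-x_2)\big).$$

Let $S(v,v')=\sum_jA_j(v)B_j(v')$. The supports of the summands $j$ and $j'$ meet in area $O(2^{-J-|j-j'|})$. Hence

$$n\iint S^2\le C\varepsilon^4,\qquad S_0:=S(x_1,x_2)=\max S\asymp\varepsilon^2J2^{-\nu J}.\tag{18}$$

Take $\ell$ disjoint unit intervals at distance more than one from $x_1$ and $x_2$. Divide their product into $\delta^{-\ell}$ cubes $Q$ of side $\delta$. On each cube place a rescaled copy $0\le\beta_Q\le1$ of a fixed nonzero smooth bump supported in the interior.

For a path $z$, let $w_\tau=(z_{\tau+s-m+1},\dots,z_{\tau+m-1})$. Call $\tau$ a *visit* to $Q$ if $w_\tau\in Q$. Since the intervals are disjoint, different visits occupy disjoint sets of times.

Choose $c_0\in\{0,1\}$ different from $x_2$, and put $\zeta(y)=\tanh(y-c_0)$. Define $\Psi(z_{t-1},\dots,z_{t-m})=c_0+\Delta_t$, where

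$$\Delta_t=\sum_{Q,j}\omega_{Qj}\beta_Q(w_{t-m})A_j(z_{t-m})+\zeta(z_{t-s-1+m})\sum_{Q,j}\omega'_{Qj}\beta_Q(w_{t-s-1})B_j(z_{t-1}).\tag{19}$$

The $\omega_{Qj}$ are independent fair signs. Under prior 1, $\omega'=\omega$. Under prior 0, $\omega'$ is an independent copy of $\omega$. The two sums in (19) are never both nonzero, since they require incompatible values of $z_{t-m}$.

These models lie in $\mathcal M$. Indeed, for $P=\sum_j\pm A_j$ we have $|P|\le C\varepsilon\delta^\nu$. For $b\ge1$, the derivatives of the summands live on annuli with disjoint interiors, so $|P^{(b)}(v)|\le C\varepsilon|v-x_1|^{\nu-b}$. Integrating this bound for $b=\lceil\nu\rceil$ shows that $\|\delta^{-\nu}P(x_1+\delta\,\cdot)\|_\nu\le C\varepsilon$. The same holds for the $B_j$. Rescaling and disjointness of the cubes give $\|\Psi-c_0\|_\nu\le C\varepsilon$ and $|\Delta_t|\le C\delta^\nu$.

*Step 2: the likelihood ratio.* By (d), replacing the law of the initial $m$ values by independent $N(c_0,1)$ variables changes the sample law by $o(1)$, uniformly in the signs. Make this replacement.

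Relative to an independent $N(c_0,1)$ sequence, the path density is

$$\prod_t\exp\{\Delta_t(z_t-c_0)-\Delta_t^2/2\}=\prod_QF_Q(\omega_Q)G_Q(\omega_Q').$$

Here $F_Q$ and $G_Q$ collect the steps at which the terms of $Q$ in the first and second sums of (19) act. These steps are of the form $\tau+m$ and $\tau+s+1$, respectively, where $\tau$ is a visit to $Q$. The ratio of the mixture densities under priors 1 and 0 is thus $\prod_QR_Q$, where

$$R_Q=\frac{\mathbf E_\omega[F_QG_Q]}{\mathbf E_\omega F_Q\;\mathbf E_\omega G_Q}.$$

Pass from independent to equal signs one coordinate at a time. The $j$th change adds exactly $\mathbf E[\nabla_jF_Q\,\nabla_jG_Q]$ to the expected product, where $\nabla_j$ is half the difference in the $j$th sign. Let $O_Q$ be the set of visits to $Q$. The mean value theorem gives

$$|R_Q-1|\le Z_Q\sum_{\tau,\tau'\in O_Q}S(z_\tau,z_{\tau'+s}),\qquad Z_Q^{-1}\le R_Q\le Z_Q,\tag{20}$$

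where $Z_Q=\prod_{\tau\in O_Q}\exp\{C(1+|z_{\tau+m}|+|z_{\tau+s+1}|)\}$. Terms that refer to times outside the path are omitted. The same bounds hold for the ratios computed from initial segments of the path.

*Step 3: closeness of the mixtures.* Let $\rho_t$ be the ratio of their conditional densities at step $t$. Since $\mathbf E_1\rho_t^{-1}=1$,

$$\mathbf E_1\ln\rho_t\le\mathbf E_1\frac{(\rho_t-1)^2}{\rho_t}.$$

Each step changes at most one $R_Q$, and $R_Q$ changes at most $2|O_Q|$ times. Apply (20) and the Cauchy–Schwarz inequality, and enlarge the constant in $Z_Q$. The Kullback–Leibler divergence is then at most

$$\sum_Q\mathbf E_1\Big[Z_Q\sum_{\tau,\tau'\in O_Q}S^2(z_\tau,z_{\tau'+s})\Big].$$

Fix a possible set $O_Q$ of $o$ visits, and two of its elements $\tau,\tau'$, possibly equal. A nonzero term requires $o\ell$ distinct coordinates to lie in given intervals of length $\delta$. The times $\tau$ and $\tau'+s$ differ from these. For large $n$ they also differ from each other, because $x_1\ne x_2$.

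Every conditional density is at most $Ce^{-z^2/4}$. The expectation of such a term is therefore at most $(C\delta^\ell)^o\iint S^2$. By (17) and (18), the divergence is at most

$$\delta^{-\ell}\sum_{o\ge1}o^2(Cn\delta^\ell)^o\iint S^2\le Cn\iint S^2\le C\varepsilon^4.$$

For small $\varepsilon$ and large $n$, the original mixtures are within $1/2$ in total variation.

*Step 4: separation of the targets.* Let $g$ be $1$ or $y$. Start the process at time $-n_0$, where $n_0=\lceil\ln^2n\rceil$, from independent $N(c_0,1)$ values. By (c), this changes $a(x)$ by $O(e^{-cn_0})$. The modified functional is the integral of $g(z_{s+1})$ against the path density on $[-n_0,s+1]$, with $z_0=x_1$ and $z_s=x_2$ fixed.

Changing the signs of one cube affects only paths that visit it. It therefore changes this integral by at most $Cn_0\delta^\ell$. By the Efron–Stein inequality, the variance under either prior is at most $Cn_0^2\delta^\ell=o(n^{-1})=o(S_0^2)$.

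It remains to compare the prior means. Paths that visit some cube twice, or have $\max|z_t|>(\ln n)^{2/3}$, contribute $o(n^{-1})$ to each mean. On the other paths, the likelihood ratio is a product of factors $R_\tau$, one for each visit. Put $R_\tau=1$ if $\tau$ is not a visit. By (20),

$$|R_\tau-1|\le n^{o(1)}S(z_\tau,z_{\tau+s}),\qquad \prod_\tau R_\tau-1=\sum_\tau(R_\tau-1)+o(S_0).$$

For $\tau\ne0$, a nonzero summand requires an integration variable to be within $\delta$ of $x_1$ or $x_2$. These summands together contribute at most $n^{o(1)}\delta S_0=o(S_0)$.

For $\tau=0$, each of $F_Q$ and $G_Q$ has a single factor. The computation in Step 2, with $|\Delta_t|\le C\delta^\nu$, gives uniformly

$$R_0-1=S_0\Big[\sum_Q\beta_Q^2(w_0)\,\zeta(z_m)(z_m-c_0)(z_{s+1}-c_0)+o(1)\Big].$$

In integrating this expression, the transition densities at times $0,\dots,s+1$ may be replaced by the $N(c_0,1)$ density, and the discarded paths may be restored. The error is $o(S_0)$.

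For $g\equiv1$, the leading term integrates to zero in $z_{s+1}$. For $g(y)=y$, it integrates to at least $cS_0$. Indeed, the Gaussian mean of $\sum_Q\beta_Q^2$ is bounded below, and $\zeta(z_m)(z_m-c_0)>0$ for $z_m\ne c_0$. This also covers $s=m$, where $z_m=x_2$.

Since $p(x)\asymp1$, under the two priors $r(x)$ concentrates within $o(S_0)$ of two numbers that are at least $cS_0$ apart. The testing argument and (18) give

$$\mathcal R_n(r)\ge cS_0^2\asymp(\ln n)^2(n\ln n)^{-\frac{2\nu}{2\nu+1}},$$

which is the stated bound. △
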